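# When Treewidth Works for MILP: A Trichotomy for Minor-Closed Classes of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer linear programs of small primal treewidth are easy when all domains are small. Once real or large-domain variables are present, as in Mixed Integer Linear Programming (MILP), the problem is NP-hard at treewidth two. Torso-width restores tractability by restricting the *clusters* of an instance, that is, the connected groups of such variables together with their small-domain neighbors. We determine exactly which minor-closed restrictions on clusters make treewidth useful, for the optimization problem with arbitrary coefficients encoded in binary.

The answer is a trichotomy governed by five explicit families of graphs. In the first case, torso-width is bounded in terms of the treewidth $w$ and the problem is fixed-parameter tractable. In the second, it is W[1]-hard but solvable in time $2^{O(w^2)}|I|^{O(w)}$. In the third, it is NP-hard at treewidth two. We also show that MILP is solvable in polynomial time on instances that exclude five particular minors of any fixed order, and that none of the five kinds can be dropped unless P = NP.

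## Introduction

Models in planning, scheduling and energy management usually combine discrete decisions with continuous quantities. Their common language is the following problem.

| MIXED INTEGER LINEAR PROGRAMMING (MILP) | |
|---|---|
| Input: | A rational system $Ax\le b$, a rational vector $c$, and a set of coordinates required to be integral. |
| Task: | Maximize $cx$ subject to these requirements. |

Two classical algorithms solve MILP without any assumption on the coefficients. The algorithm of Lenstra (1983) needs few integer variables. Dynamic programming needs small domains and a primal graph of small treewidth, and without the domain bound the problem is NP-hard at treewidth two (Jansen and Kratsch 2015).

Ganian, Ordyniak, and Ramanujan (2017) combined the two algorithms in a parameter called *torso-width*. Delete the small-domain variables from the primal graph, and call each remaining component, together with its deleted neighbors, a *cluster*. Their result shows that treewidth is useful whenever each cluster has few integer variables, counting the neighbors. The real part of a cluster may be arbitrary. However, a single real variable that interacts with many binary decisions already makes torso-width large. This raises the question of which clusters treewidth can really handle.

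Later algorithms for MILP pay for generality in other ways. Brand, Koutecký, and Ordyniak (2021) bound both the treedepth and the coefficients. Brand et al. (2024) treat two-stage programs with bounded blocks and matrix entries. Bienstock and Muñoz (2018) allow bounded treewidth but satisfy the constraints only approximately. For box-constrained quadratic programs, Del Pia and Khajavirad (2026) prove hardness at treewidth two and give sufficient conditions for tractability that also separate a discrete part from continuous components. The known limits of treewidth in optimization (Faenza, Muñoz, and Pokutta 2022) concern graphs that do not record the types of the variables.

In this paper we answer the question for every minor-closed class of clusters (Theorem 4). Unless FPT = W[1], torso-width captures precisely the classes on which MILP is fixed-parameter tractable by treewidth. Polynomial time for each fixed treewidth extends much further. Unless P = NP, it ends exactly at four obstructions, which we call integer stars, integer paths, saws and brooms.

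Our first contribution is the algorithm for clusters that exclude these four obstructions at a fixed order. Such a cluster can contain arbitrarily many binary variables and arbitrarily complicated linear programs. We show that, at fixed treewidth, each variable nevertheless has a polynomial list of candidate values which serves all assignments to the binary variables at once. For mixed-binary programs of bounded treewidth, this covers real parts of bounded treedepth. It also covers long real chains with one switch per variable, such as $|x_{t+1}-x_t|\le\rho$ with $lb_t\le x_t\le ub_t$, where further constraints tie the switches together.

Our second contribution is the matching lower bound. Three of the obstructions are hard by known reductions or small variations of them. The broom is different: it is a tree of real variables with binary leaves, and two brooms can communicate only through binary variables. We show that brooms can still exchange long numbers inside a graph of treewidth two, by a recursion that doubles the number of bits at constant cost.

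After the preliminaries, we define clusters, state the classification and prove the structural lemmas. The next section gives the algorithm. The last technical section contains the lower bounds and completes the classification.

## Preliminaries

For a vertex set $X$ of a graph $G$, we write $G[X]$ for the induced subgraph and $N(X)$ for the set of vertices outside $X$ with a neighbor in $X$. The graph $G\circ P$ has vertex set $V(G)\setminus P$. Two of its vertices are adjacent if $G$ has a path between them whose inner vertices all lie in $P$.

### Mixed Integer Linear Programming

An instance $I$ consists of linear inequalities, called constraints, and a linear objective $\eta$ to be maximized. Numbers are encoded in binary, and $|I|$ is the encoding length. Hardness statements refer to deciding whether a feasible assignment reaches a given objective value. The *primal graph* $G_I$ has the variables as vertices, two being adjacent if they share a constraint.

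Fix a constant $q\ge1$. Each variable has one of three types.

- It is *bounded* if it is an integer variable with explicit lower and upper bounds that differ by at most $q$.
- It is *general* if it is any other integer variable.
- It is *real* otherwise.

General and real variables are called *unbounded*, and $U$ denotes the set of them.

A feasible instance has no finite optimum if and only if its linear relaxation has none. Moreover, feasibility and any finite optimum are preserved by adding constraints $-M\le x\le M$ for a suitable $M$ of polynomial length (Conforti, Cornuéjols, and Zambelli 2014, Section 4.8). In our algorithms we therefore assume that these constraints are present, keeping the original types.

**Proposition 1** (Lenstra 1983; see Schrijver 1986, Section 18.4). *Let $d$ be fixed.*

*(a) MILP with at most $d$ integer variables is solvable in polynomial time.*

*(b) There are a constant $\omega_d$ and a polynomial-time algorithm that, given a rational polytope $\Sigma\subseteq\mathbb R^d$, finds either an integer point of $\Sigma$ or a nonzero $c\in\mathbb Z^d$ with $|c\cdot(y-y')|\le\omega_d$ for all $y,y'\in\Sigma$.*

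### Parameterized Complexity

A problem with parameter $w$ is in FPT if it can be solved in time $f(w)|I|^{O(1)}$ for a computable $f$, and in XP if it can be solved in time $|I|^{f(w)}$. MULTICOLORED CLIQUE asks for a clique with one vertex in each of $h$ given classes. It is W[1]-hard, and under the Exponential Time Hypothesis (ETH) it has no algorithm with running time $f(h)n^{o(h)}$ (Cygan et al. 2015).

### Treewidth

A *tree decomposition* of $G$ assigns a *bag* $\chi(t)\subseteq V(G)$ to each node $t$ of a tree. Every edge must lie within a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* $\mathrm{tw}(G)$ is the least $w$ for which bags of size at most $w+1$ suffice.

The *torso-width* of $I$ is the least $t$ for which some $P\supseteq U$ satisfies two conditions: $\mathrm{tw}(G_I\circ P)\le t$, and each component of $G_I[P]$ has at most $t$ integer variables.

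**Proposition 2** (Ganian, Ordyniak, and Ramanujan 2017). *MILP parameterized by torso-width is in FPT.*

Our algorithm works with the *rooted treewidth*
$$\mathrm{rtw}(I)=\min_{P\subseteq U}\mathrm{tw}(G_I\circ P),$$
which is at most $\mathrm{tw}(G_I)$. In graph theory this is the treewidth of $G_I$ focused on the set of bounded variables. It has its own grid theorem, which we use only in Theorem 16. Recall that a *model* of a graph $H$ in $G$ consists of disjoint connected *branch sets*, one for each vertex of $H$, such that adjacent vertices have adjacent branch sets.

**Proposition 3** (Marx, Seymour, and Wollan 2017; in this form Hodor et al. 2024). *There is a function $g$ such that, if $\mathrm{rtw}(I)\ge g(t)$, then $G_I$ has a model of the $t\times t$ grid in which every branch set on the border of the grid contains a bounded variable.*

## Clusters

A *typed graph* is a graph whose vertices are labeled bounded, general or real. A *core* of $I$ is the vertex set $C$ of a component of $G_I[U]$. Its *cluster* is the typed graph on $C\cup N(C)$ formed by the edges with at least one end in $C$.

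A *minor* of a typed graph is obtained by repeating the following operations:

- deleting a vertex or an edge;
- contracting an edge between two unbounded vertices, where the new vertex is general if one of the ends was general, and real otherwise;
- relaxing a general vertex to a real one.

For a minor-closed class $\mathcal H$ of typed graphs, MILP($\mathcal H$) is the restriction of MILP to instances all of whose clusters belong to $\mathcal H$. Its complexity depends on five kinds of *patterns*.

| Pattern of order $k$ | Description |
|---|---|
| $k$-star | a real vertex adjacent to $k$ bounded vertices |
| integer $k$-star | a real vertex adjacent to $k$ general vertices |
| integer $k$-path | a path on $k$ general vertices |
| $k$-saw | a real path $x_0,\dots,x_k$ and bounded vertices $b_1,\dots,b_k$, with $b_i$ adjacent to $x_{i-1}$ and $x_i$ |
| $k$-broom | a real vertex $x$, a path from $x$ through $k$ further real vertices (the *handle*), and $k$ paths $x\,y_i\,b_i$ with $y_i$ real and $b_i$ bounded (the *bristles*) |

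*Table 1: The five kinds of patterns.*

We can now state the main result. The constants in its running times depend on $\mathcal H$ and $q$.

**Theorem 4.** *Let $\mathcal H$ be a minor-closed class of typed graphs, and parameterize* MILP($\mathcal H$) *by $w=\max(1,\mathrm{tw}(G_I))$.*

1. *If $\mathcal H$ omits a pattern of each of the five kinds, the problem is in FPT.*
2. *If $\mathcal H$ contains all stars but omits a pattern of each of the other four kinds, the problem is solvable in time $2^{O(w^2)}|I|^{O(w)}$. It is W[1]-hard, and under ETH it cannot be solved in time $f(w)|I|^{o(w)}$.*
3. *Otherwise, the problem is NP-hard on instances of treewidth at most two.*

*Torso-width is bounded by a function of $w$ on the instances of* MILP($\mathcal H$) *exactly in the first case.*

Call an instance *$k$-tame* if no cluster has an integer $k$-star, an integer $k$-path, a $k$-saw or a $k$-broom as a minor. Each pattern is a minor of the next one of its kind, so we may assume $k\ge3$ throughout.

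### The Structure of Tame Clusters

In the next three lemmas we fix a cluster with core $C$. When exhibiting a minor, we leave the final deletions and relaxations implicit.

**Lemma 5.** *If the cluster has no integer $k$-star and no integer $k$-path as a minor, then it has fewer than $k^2$ general vertices.*

*Proof.* Suppose there are at least two, and let $T$ be a minimal tree in the core containing all of them. The leaves of $T$ are general. If there were $k$ leaves, contracting the inner vertices would give an integer $k$-star. So $T$ has fewer than $k$ leaves and is a union of fewer than $k$ paths. Each of these has fewer than $k$ general vertices, since otherwise it contracts to an integer $k$-path. ∎

An *$m$-spider* consists of a connected set $K\subseteq C$, distinct vertices $y_1,\dots,y_m\in N(K)\cap C$ called *feet*, and distinct bounded vertices $b_1,\dots,b_m$ with $b_i$ adjacent to $y_i$. From now on, $m=8k^3$.

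**Lemma 6.** *If the core contains a path on $4k$ vertices and the cluster has no $k$-broom as a minor, then it has no $m$-spider.*

*Proof.* Suppose there is one. Let $T$ be a tree on $K\cup\{y_1,\dots,y_m\}$ in which every foot is a leaf. Split the path into disjoint paths $P_1,P_2$ on $2k$ vertices each.

We claim that some subtree $T'$ of $T$ has more than $k$ feet and avoids $P_1$ or $P_2$. If no component of $T-P_1$ qualifies, then at least $(m-2k)/k$ of these components contain a foot. Each is adjacent in $T$ to a vertex of $P_1$. Hence some vertex $c$ of $P_1$ is adjacent to at least $(m-2k)/(2k^2)>3k$ of them. At most $2k$ of those meet $P_2$, and the others together with $c$ form $T'$.

Let $P_j$ be the avoided path. Take a shortest path in the core from $T'$ to $P_j$, with ends $u\in T'$ and $p\in P_j$. Choose $k$ feet of $T'$ other than $u$. Contract the rest of $T'$, together with the inner vertices of the connecting path, to a single vertex. This vertex is adjacent to the chosen feet and to $p$, and $p$ is an end of a subpath of $P_j$ on $k$ vertices. We have found a $k$-broom, a contradiction. ∎

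**Lemma 7.** *Suppose the cluster has no $m$-spider and no $k$-saw as a minor. Then one can find in polynomial time sets $R_0\subseteq C$ and $D_0\subseteq N(C)$, each of size at most $4km^2$, such that every triangle $uu'b$ with $u,u'\in C$ and $b$ bounded satisfies $b\in D_0$ or $u,u'\in R_0$.*

*Proof.* Form a bipartite graph between the edges of the core and the bounded vertices, joining $uu'$ to $b$ when $uu'b$ is a triangle. A vertex cover of size at most $2km^2$ yields the two sets. By König's theorem, it suffices to rule out a matching of size $2km^2$.

Such a matching gives $2km^2$ edges of the core, each forming a triangle with its own bounded vertex. No vertex lies on $m$ of these edges, since their other ends would be the feet of an $m$-spider. We can therefore greedily choose $km$ pairwise disjoint ones. Extend them to a spanning tree of the core, and let $T$ be the minimal subtree containing them.

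The edge at each leaf of $T$ is a chosen edge, and different leaves have different edges. The leaves are thus the feet of a spider, so there are fewer than $m$ of them. Hence $T$ is a union of fewer than $m$ paths, one of which contains at least $k$ chosen edges. Contracting its other edges gives a $k$-saw, a contradiction. ∎

## The Algorithm

This section proves the following theorem.

**Theorem 8.** *For fixed $k$, a $k$-tame instance $I$ can be solved in time $2^{O(w^2)}|I|^{O(w)}$, where $w=\max(1,\mathrm{rtw}(I))$.*

We first compute short lists of candidate values for the linear relaxation of a cluster. We then use these lists to handle the general variables, and finish by dynamic programming.

The bounded variables of a constraint form a clique in $G_I\circ P$ for every $P\subseteq U$, so there are at most $w+1$ of them. Put $\nu=(q+1)^{w+1}|I|$.

Fix a core $C$, and let $Z\subseteq C$ be its set of general variables. By Lemma 5, $|Z|<k^2$. Let $\beta$ assign to each variable of $N(C)$ a value from its domain. Substituting $\beta$ turns each constraint that meets $C$ into an inequality over $C$, which we call a *row*. Over all $\beta$ together there are at most $\nu$ different rows, and they can be listed.

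The rows obtained from $\beta$ define a polytope $\Pi_\beta\subseteq\mathbb R^C$. For a rational affine subspace $W\subseteq\mathbb R^Z$, given by equations, let
$$\Pi_{\beta,W}=\{x\in\Pi_\beta : x_Z\in W\}.$$
Fix an order of the variables. The *best point* of a nonempty polytope is the lexicographically largest point among those maximizing $\eta$, where $\eta$ is restricted to the variables at hand. It is a vertex and can be found in polynomial time. We write $x^{\beta,W}$ for the best point of $\Pi_{\beta,W}$.

The first lemma uses a kind of induction that is standard for block-structured matrices (compare Eisenbrand et al. 2019).

**Lemma 9.** *Let $T$ be a rooted tree whose root-to-leaf paths have at most $d$ vertices. Let $\mathcal R$ be a minimal linearly dependent family of nonzero vectors in $\mathbb Q^{V(T)}$, each supported on a root-to-leaf path. Then $|\mathcal R|\le(d+1)!$.*

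*Proof.* Scale the vectors by nonzero factors so that they sum to zero. Assign each to the deepest vertex of its support. Let $\mathcal R_u$ consist of the vectors assigned to the subtree of $u$. All other vectors vanish on this subtree, so the sum of $\mathcal R_u$ is supported on the proper ancestors of $u$.

Suppose the path from the root to $u$ has $i$ vertices. Partition $\mathcal R_u$ into the single vectors assigned to $u$ and the nonempty families $\mathcal R_{u'}$ for children $u'$ of $u$. The sum of each part is supported on that path. If there were $i+2$ parts, the sums of $i+1$ of them would be dependent, contradicting minimality. So there are at most $i+1$ parts, and $|\mathcal R|\le2\cdot3\cdots(d+1)$. ∎

The next lemma has two cases. The first enumerates basic solutions, which Brand et al. (2024) also exploit for two-stage programs. The second cuts the core at variables that sit at a bound, in the spirit of regeneration points in lot sizing (Florian and Klein 1971).

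**Lemma 10.** *Given $W$ and $v\in C$, one can compute, in time polynomial in $\nu$ and the encoding length of $W$, a list that contains $x^{\beta,W}_v$ for every $\beta$ with $\Pi_{\beta,W}\ne\emptyset$.*

*Proof.* Fix such a $\beta$ and write $x^*=x^{\beta,W}$. We show that $x^*_v$ can be computed from constantly many choices, each among polynomially many options that do not depend on $\beta$. Trying all choices gives the list. Compute a depth-first search tree of the core.

*Case 1: all root-to-leaf paths have fewer than $4k$ vertices.* The variables of a row form a clique, so they lie on one such path. Take the vertices of $Z$ out of the tree, preserving ancestry among the others, and put them on a path above all the others. Now every row and every equation of $W$ is supported on a root-to-leaf path, and these paths have at most $d=4k+k^2$ vertices.

Since $x^*$ is a vertex, the left sides of the tight rows and of the equations of $W$ span $\mathbb Q^C$. Take a minimal family of them whose span contains the unit vector $e_v$. Together with $e_v$ it is minimally dependent, so it has fewer than $(d+1)!$ members by Lemma 9. These rows and equations determine $x^*_v$.

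*Case 2: the core contains a path on $4k$ vertices.* By Lemma 6 there is no $m$-spider. Take $R_0,D_0$ from Lemma 7 and put $R=R_0\cup Z\cup\{v\}$. Say that a bounded variable $b$ *pins* $u\in C$ if some constraint is tight at $(x^*,\beta)$, contains $b$, and has $u$ as its only variable from $C$. In that case a single row determines $x^*_u$.

For the analysis, start with $K=R$, $Y=\emptyset$ and $D=D_0$. While some $u\in C\setminus(K\cup Y)$ has a neighbor in $K$, do the following:

- if some $b\notin D$ pins $u$, add $u$ to $Y$ and $b$ to $D$;
- otherwise, add $u$ to $K$.

At the end, $K$ is the union of the components of $G_I[C\setminus Y]$ that meet $R$, so it is determined by $Y$. Each vertex of $Y$ is adjacent to one of these at most $|R|$ components and has its own bounded neighbor. As there is no $m$-spider, $|Y|<m|R|$. Thus $Y$ and $D$ have constant size.

Among the tight rows supported on $R$, choose a maximal set $E$ with linearly independent left sides. Then $|E|\le|R|$. Define a polytope $\Pi'\subseteq\mathbb R^K$ by:

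1. the equations of $W$, and the rows of $E$ taken as equations;
2. all constraints that meet $K$ and have all their bounded variables in $D$, with the values of $\beta$ substituted on $D$ and those of $x^*$ on $Y$.

This polytope is specified by $Y$, one row for each vertex of $Y$, the set $D$, the values $\beta|_D$, and $E$. These are constantly many choices. It remains to prove that $x^*_K$ is the best point of $\Pi'$.

Clearly $x^*_K\in\Pi'$. Suppose that $x'\in\Pi'$ is better, and extend $\delta=x'-x^*_K$ by zeros to $C$. Then $x^*+\varepsilon\delta$ is better than $x^*$ for every $\varepsilon>0$. We reach a contradiction by showing that it lies in $\Pi_{\beta,W}$ for small $\varepsilon$.

The equations of $W$ remain satisfied, and only tight rows that meet $K$ could be violated. A tight row supported on $R$ stays tight, because its left side is spanned by those of $E$. A row whose constraint has all its bounded variables in $D$ stays satisfied, by convexity.

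Any remaining row comes from a constraint that contains some $u\in C\setminus R$ and some bounded $b\notin D$. By Lemma 7, this constraint has no second variable from $C$. So $u\in K\setminus R$ and $b$ pins $u$. But then $u$ would have been added to $Y$. Hence no such row exists. ∎

To restore integrality, we cannot run Lenstra's algorithm for every $\beta$. We instead simulate its rounding and branching steps using only constantly many best points, each guessed from a list.

**Lemma 11.** *In time polynomial in $\nu$ one can compute a set $\mathcal Z\subseteq\mathbb Z^Z$ with the following property. Whenever $\{x\in\Pi_\beta : x_Z\in\mathbb Z^Z\}$ is nonempty, $\eta$ is maximized over it at a point with $x_Z\in\mathcal Z$.*

*Proof.* We describe a procedure with constantly many polynomial-time steps and constantly many guesses, each among polynomially many options. The procedure does not know $\beta$. We let $\mathcal Z$ consist of the integer vectors output over all sequences of guesses, abandoning a run if a step is impossible.

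Fix $\beta$ and an optimal mixed-integer point, with $Z$-part $z^*$ and value $\eta^*$. The set
$$S=\{x_Z : x\in\Pi_\beta,\ \eta(x)\ge\eta^*\}$$
is convex and compact. It suffices that some run outputs an integer point of $S$. Lemma 10 gives the following ability.

(∗) *If a rational affine subspace $W$ meets $S$, we can guess a point of $S\cap W$.*

Indeed, $x^{\beta,W}_Z$ is such a point, and each of its fewer than $k^2$ coordinates appears in a list.

The procedure works in rounds. It maintains a rational affine subspace $W$ containing $z^*$, initially $\mathbb R^Z$. If $W$ is a point, it outputs that point. Otherwise let $d=\dim W$. Using the Hermite normal form, choose affine coordinates that identify $W$ with $\mathbb R^d$ and its integer points with $\mathbb Z^d$. Put $S'=S\cap W$, and guess $o\in S'$ by (∗).

We now construct vectors $p_1,\dots,p_d$. In step $i$, compute a nonzero $a_i\in\mathbb Z^d$ orthogonal to $p_1,\dots,p_{i-1}$. Let
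$$h_i=\max_{z\in S'}|a_i\cdot(z-o)|,$$
and guess which of the following cases holds.

- If $h_i<1$, there are at most two possibilities for the integer $a_i\cdot z^*$. Guess it, and start a new round on the resulting hyperplane of $W$.
- If $h_i\ge1$, then by convexity there is $s_i=\pm2^j$, with an integer $j\ge0$ and $h_i/2<|s_i|\le h_i$, such that the hyperplane $a_i\cdot(z-o)=s_i$ meets $S'$. Since $S\subseteq[-M,M]^Z$, the exponent $j$ is polynomially bounded. Guess $s_i$, and use (∗) to guess a point $o+p_i\in S'$ on this hyperplane.

Suppose all $d$ steps are completed. We have $a_i\cdot p_j=0$ for $j<i$ and $a_i\cdot p_i=s_i\ne0$, so the $p_i$ form a basis. Write $z^*-o=\sum_j\lambda_jp_j$. Taking the product with $a_i$ gives
$$|\lambda_i|\,|s_i|\le h_i\Big(1+\sum_{j>i}|\lambda_j|\Big).$$
Since $h_i<2|s_i|$, downward induction on $i$ yields $1+\sum_j|\lambda_j|\le3^d$.

Apply Proposition 1(b) to the simplex with vertices $o,o+p_1,\dots,o+p_d$, which lies in $S'$. If it returns an integer point, output that point. Otherwise we obtain a nonzero integer vector $c$ with $|c\cdot p_j|\le\omega_d$ for all $j$, and hence $|c\cdot(z^*-o)|\le3^d\omega_d$. Guess the integer $c\cdot z^*$ and start a new round on the resulting hyperplane.

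Each round lowers the dimension, so there are at most $k^2$ rounds. As the total number of steps is constant, all numbers have polynomial length. ∎

*Proof of Theorem 8.* **Lists.** For every core, compute $\mathcal Z$ by Lemma 11. For every variable $v$ of that core, take the union of the lists from Lemma 10 over all $W=\{z\}$ with $z\in\mathcal Z$. If $v$ is general, discard the non-integers. The list of a bounded variable is its domain.

All lists have size $\nu^{O(1)}$. Once the bounded variables are fixed, different cores can be optimized independently. Hence a feasible instance has an optimal solution that uses only listed values.

**Decomposition.** We adapt the recursion of Arnborg, Corneil, and Proskurowski (1987). Call a connected set $K$ of variables with $|N(K)|\le w+1$ *good* if one of the following holds:

- $K$ contains no bounded variable;
- there is a nonempty $X\subseteq K$ with $|X\cup N(K)|\le w+1$ such that all components of $G_I[K\setminus X]$ are good.

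Each candidate $K$ is a component of $G_I-N(K)$. So the good sets and their witnesses $X$ can be found in time $|I|^{O(w)}$, in order of increasing size.

Fix $P\subseteq U$ and a tree decomposition of $G_I\circ P$ of width at most $w$. We show by induction on $|K|$ that every connected set $K$ with $N(K)$ contained in a bag $\chi(t)$ is good. In particular, all components of $G_I$ are good.

We may assume that $K$ contains a bounded variable. In $G_I\circ P$, the set $K\setminus P$ is then nonempty, connected, and adjacent to every vertex of $N(K)$. The nodes whose bags meet $K$ therefore form a subtree. Let $t'$ be its node closest to $t$. Each vertex of $N(K)$ occurs both in $\chi(t)$ and in a bag of that subtree, so $N(K)\subseteq\chi(t')$. Take $X=K\cap\chi(t')$. Every component of $G_I[K\setminus X]$ has its neighborhood in $\chi(t')$ and is good by induction.

The algorithm need not know $\mathrm{rtw}(I)$. It uses the least $w\ge1$ for which all components are good and every constraint has at most $w+1$ bounded variables.

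**Dynamic programming.** Consider a good set $K$ and an assignment $\alpha$ of listed values to $N(K)$. Call an assignment to $K$ *valid* if it respects integrality and, together with $\alpha$, satisfies all constraints that meet $K$. We compute a valid assignment whose objective value is at least that of every valid assignment of listed values. We may report failure only if no valid assignment of listed values exists.

If $K$ has no bounded variable, it lies in one core, and Proposition 1(a) solves this task exactly. Otherwise, try all listed values on the witness $X$. Check the constraints that meet $X$ but not $K\setminus X$, combine the stored results for the components of $G_I[K\setminus X]$, and keep the best outcome. This is correct because no constraint meets two of these components.

The results for the components of $G_I$ solve the instance. The total time is $\nu^{O(w)}=2^{O(w^2)}|I|^{O(w)}$. ∎

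## Discussion and Hardness Results

We now show that Theorem 8 cannot be extended to any further minor-closed class of clusters, unless P = NP. We begin with brooms.

**Theorem 12.** *If a minor-closed class $\mathcal H$ contains all brooms, then* MILP($\mathcal H$) *is NP-hard at treewidth two. This holds even with only binary and real variables and at most two variables per constraint.*

The reduction passes through *quadratic systems*. Such a system has integer variables $x$, each with a *length* $\ell(x)$ that is a power of two, and with domain $\{0,\dots,2^{\ell(x)}-1\}$. It also has an integer polynomial $f$ of degree at most two in which all squares have nonnegative coefficients. A *product* is a monomial $xz$ with $x\ne z$ that occurs in $f$. Its *rank* is $\min(\ell(x),\ell(z))$. The *graph* of the system has the products as its edges.

**Lemma 13.** *It is NP-hard to decide whether $\min f\le0$ for quadratic systems whose graph has treewidth at most two and whose products all have rank one. Lengths may be given in unary.*

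*Proof.* Let positive integers $s_1,\dots,s_n,s$ form an instance of SUBSET SUM. Let $L\ge2$ be the least power of two with $2^L>\sum_i s_i$. Take variables $x_0,\dots,x_n$ of length $L$ and $b_1,\dots,b_n$ of length one, and start with
$$f=x_0^2+\sum_{i=1}^n(x_i-x_{i-1}-s_ib_i)^2+(x_n-s)^2.$$
Then $\min f\le0$ exactly for yes-instances. The graph is a chain of triangles, so it has treewidth two.

Consider a term $c\,xz$, where $xz$ is a product with $2\le\ell(z)\le\ell(x)$. Put $Q=2^{\ell(z)/2}$ and $\Lambda=|c|\,2^{2L}$. Introduce new variables $u,v,u',v'$ of length $\ell(z)/2$, and replace the term by
$$c\,x(Qu+v)+\Lambda(z-Qu-v')^2+\Lambda(z-Qu'-v)^2.\tag{1}$$

For fixed $x$ and $z$, the minimum of (1) over the new variables is $c\,xz$. Indeed, both squares vanish exactly when $u=u'$ and $v=v'$ are the two digits of $z$ in base $Q$, and then the value is $c\,xz$. Otherwise the squares contribute at least $\Lambda$, while the first term differs from $c\,xz$ by at most $\Lambda$. So $\min f$ is unchanged. The coefficients of all squares remain nonnegative.

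The product $xz$ has been replaced by the eight products
$$xu,\quad xv,\quad zu,\quad zv',\quad uv',\quad zu',\quad zv,\quad u'v,$$
each of half its rank. The treewidth stays at most two. To see this, attach the bags $\{x,z,u\}$ and $\{x,z,v\}$ to a bag containing $x$ and $z$. Then attach $\{z,u,v'\}$ to the first new bag and $\{z,v,u'\}$ to the second.

In each round, apply this replacement to all products of rank at least two. After $\log_2L$ rounds, every product has rank one. There are then at most $3n\cdot8^{\log_2L}=3nL^3$ products. A round multiplies the largest absolute coefficient of a product by at most $2^{3L}$, so all numbers have polynomial length. ∎

The handle of a broom will compute squares. We use the sawtooth expansion of the square function (Yarotsky 2017; Beach, Hildebrand, and Huchette 2022).

**Lemma 14.** *For $x\in[0,2^\ell]$, put $h_0=x$, and let $V_\ell(x)$ be the maximum of $\sum_{j=1}^{\ell}2^{\ell-j}h_j$ over real $h_1,\dots,h_\ell$ subject to*
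$$0\le h_j\le h_{j-1},\qquad h_j\le2^{\ell-j+1}-h_{j-1}\qquad(1\le j\le\ell).$$
*Then $V_\ell$ equals $x(2^\ell-x)$ at integers and is affine between consecutive integers.*

*Proof.* For $\ell=0$ we have $V_0=0$, as required. For $\ell\ge1$,
$$V_\ell(x)=\max\{2^{\ell-1}h+V_{\ell-1}(h) : 0\le h\le\min(x,2^\ell-x)\}.$$
By induction, the maximized expression interpolates $h(2^\ell-h)$ linearly between the integers of $[0,2^{\ell-1}]$. It is therefore increasing, and the maximum is attained at $h=\min(x,2^\ell-x)$. The claim follows from the symmetry $x\mapsto2^\ell-x$. ∎

*Proof of Theorem 12.* Take a system from Lemma 13 with maximum length $L$. We express the maximization of $-f$ as a MILP, moving the constant term into the target value.

Variables of length one become binary, and their squares are replaced by the variables themselves. Every other variable $x$, which we call *long*, becomes real with $0\le x\le2^\ell-1$, where $\ell=\ell(x)$. It receives its own path $h_1,\dots,h_\ell$ from Lemma 14. Its term $-\lambda x^2$, where $\lambda\ge0$, is replaced by
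$$\lambda\Big(\sum_{j=1}^\ell2^{\ell-j}h_j-2^\ell x\Big).$$

Each remaining nonlinear term of $-f$ has the form $c\,xb$ with $b$ binary. Introduce a new real variable $y$ with $y\le x$.

- If $c>0$, add $y\le2^Lb$ and replace the term by $cy$.
- If $c<0$, add $y\le2^L(1-b)$ and replace the term by $cx+|c|y$.

In both cases, maximizing over $y$ gives exactly $c\,xb$.

Fix the binary variables and maximize over all auxiliary variables. Since no product joins two long variables, the result is a sum of univariate functions of the long variables. By Lemma 14, each of these is affine between consecutive integers, and the sum agrees with $-f$ at integer points. Hence the optimum of the MILP is $-\min f$.

The primal graph arises from the graph of the system by subdividing edges and attaching pendant paths, so its treewidth is at most two. The cluster of a long variable consists of that variable, its handle, and one bristle for each of its products. It is a subgraph of a broom. Every other cluster comes from a product of two binary variables and is a 2-star, which is a minor of a broom. ∎

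The other patterns need only short reductions. For saws we use the one of Jansen and Kratsch (2015), and for integer stars we restate a theorem of Lagarias (1985). A W[1]-hardness result related to part (b) appears in Brand et al. (2024).

**Theorem 15.** *Let $\mathcal H$ be minor-closed.*

*(a) If $\mathcal H$ contains all saws, all integer stars or all integer paths, then* MILP($\mathcal H$) *is NP-hard at treewidth at most two.*

*(b) If $\mathcal H$ contains all stars, then* MILP($\mathcal H$) *is W[1]-hard parameterized by treewidth $w$, and under ETH it has no $f(w)|I|^{o(w)}$-time algorithm.*

*Proof.* (a) For saws, encode SUBSET SUM by $x_0=0$, $x_i=x_{i-1}+s_ib_i$ and $x_n=s$, with $x_i$ real and $b_i$ binary.

Lagarias proved that the following problem is NP-complete. Given rationals $\alpha_1,\dots,\alpha_n,\varepsilon$ and an integer $B$, decide whether there is an integer $x\in[1,B]$ such that every $\alpha_ix$ is within distance $\varepsilon$ of an integer. We may assume $\varepsilon<1/2$ and $B>q+1$, since the other cases are easy. After adding integers, we may also assume $\alpha_i\ge1$.

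For integer stars, use a real variable $x$ and general variables $z_0,\dots,z_n$. The constraints are $1\le x\le B$, $x=z_0$, and $|\alpha_ix-z_i|\le\varepsilon$ for $1\le i\le n$.

For integer paths, use general variables $x_0,z_1,x_1,\dots,z_n,x_n$, with $1\le x_0\le B$ and
$$|\alpha_ix_{i-1}-z_i|\le\varepsilon,\qquad|\alpha_ix_i-z_i|\le\varepsilon.$$
These imply $|x_i-x_{i-1}|\le2\varepsilon/\alpha_i<1$. So all $x_i$ are equal, and the system is feasible exactly for yes-instances.

(b) Take an instance of MULTICOLORED CLIQUE on the vertices $1,\dots,n$ with classes $V_1,\dots,V_h$. Use real variables $x_1,\dots,x_h\in[1,n]$. For each edge $e=uv$ with $u\in V_i$, $v\in V_j$ and $i\ne j$, add a binary variable $b_e$ with
$$|x_i-u|\le n(1-b_e),\qquad|x_j-v|\le n(1-b_e).$$
Thus $b_e=1$ forces $x_i=u$ and $x_j=v$. It follows that $\sum_eb_e$ can reach $\binom h2$ exactly when the clique exists. Every cluster is a star. The $x_i$ form a vertex cover, so the treewidth is at most $h$. ∎

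*Proof of Theorem 4.* Case 3 follows from Theorems 12 and 15(a). In case 2, all instances are $k$-tame for some fixed $k$, so Theorems 8 and 15(b) apply.

In case 1, choose $k$ such that $\mathcal H$ omits all five patterns of order $k$. Each cluster has fewer than $k$ bounded vertices, since otherwise contracting its core gives a $k$-star. It has fewer than $k^2$ general vertices by Lemma 5. In a tree decomposition of $G_I$, replace each unbounded variable by the bounded vertices of its cluster. As cores are connected, this gives a tree decomposition of $G_I\circ U$ with bags of size at most $k(w+1)$. The torso-width is thus at most $\max(k(w+1),k^2)$, and Proposition 2 applies.

Finally, a $k$-saw and a $k$-broom both contain a $k$-star as a minor. Outside case 1, the class $\mathcal H$ therefore contains all stars, all integer stars or all integer paths. These are trees. An instance whose primal graph is one of them, of order $k$, has torso-width at least $k/2-1$: either half of its integer variables lie in one collapsed component, or half of them form a clique after collapsing. ∎

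| $\mathcal H$ contains | Complexity by treewidth |
|---|---|
| none of the five families in full | FPT |
| all stars, but no other family in full | XP and W[1]-hard (Theorems 8 and 15) |
| all integer stars or all integer paths | NP-hard at treewidth 1 (Theorem 15) |
| all saws or all brooms | NP-hard at treewidth 2 (Theorems 12 and 15) |

*Table 2: The complexity of* MILP($\mathcal H$) *for minor-closed $\mathcal H$.*

The width bound can itself be replaced by one more excluded minor. A *$k$-grid* in $I$ is a model of the $k\times k$ grid in $G_I$ in which every branch set contains a bounded variable.

**Theorem 16.** *For every fixed $k$, MILP is solvable in polynomial time on $k$-tame instances without a $k$-grid. For $k\ge4$, dropping any one of these five exclusions makes the problem NP-hard.*

*Proof.* By Theorem 8, it suffices to show that $\mathrm{rtw}(I)<g(k(k+1))$. Otherwise, take the model from Proposition 3 and divide the grid into $k^2$ squares of side $k+1$. If every square contained a bounded variable, merging the squares would give a $k$-grid. So some square contains none, and its branch sets lie in a single core.

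We build a $k$-broom. Its center is the union of the left column of this square. Its handle consists of the other $k$ branch sets of the bottom row of the square. For each of the other $k$ rows, let $X$ be the union of the branch sets from the second column of the square to the right border of the whole grid. The set $X$ is connected and contains a bounded variable. Hence the component of $G_I[X\cap U]$ that contains the first of these branch sets has a bounded neighbor in $X$. This component is adjacent to the center, and contracting it gives a bristle. The sets $X$ are disjoint, so we obtain a $k$-broom, contradicting tameness.

For the second statement, binary programs have no clusters, so the grid must be excluded. The instances in Theorems 12 and 15(a) have treewidth at most two and hence no $k$-grid. Each of these four constructions also avoids the other three patterns:

- The integer star and integer path instances have no bounded variables. A star has no path on four vertices as a minor, and a path has no minor with a vertex of degree three.
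- The saw instances have no general variables, and their core is a path.
- The broom instances have no general variables, and their clusters are trees. ∎

## Concluding Notes

For minor-closed restrictions on clusters, the reach of treewidth in MILP is now determined. Under the standard complexity assumptions, torso-width accounts for all of the fixed-parameter tractable cases. A single mechanism accounts for all cases that are polynomial at every fixed treewidth: each variable can be confined to polynomially many values in advance.

The exponent in Theorem 8 grows very quickly with the order of the excluded patterns, and we have not tried to optimize it. Our NP-hardness proofs use large numbers, and the one for brooms also needs an objective. The corresponding classifications for bounded coefficients and for feasibility are left open. So is the complexity of minor-closed classes of whole primal graphs that contain all brooms but restrict how clusters may be joined.
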